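# Quantum communication via zero-private-capacity channels at the asymptotically optimal rate for large erasure helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum channels with zero private capacity can carry private messages when used together, but the reported rates are a few thousandths of a bit per use or less. We study how large this effect can be when one factor is a $d$-dimensional erasure channel with erasure probability $1/2\le p<1$. For $d\ge2^{14}$ we give an explicit channel, with input dimension $d^2$ and private capacity exactly zero, whose product with the erasure channel has *quantum* capacity at least $(1-p)\log d-2\log\log d-10$. No channel of zero private capacity yields more than $(1-p)\log d$, even in private bits. When $(1-p)d\le2$, which includes every qubit helper in this range of $p$, a second channel depending on $d$ and $p$ gives the quantum rate $\frac{\ln2}{32}(d-1)(1-p)^2$. We prove that this rate is optimal up to a universal constant. The first channel is a rocket channel with added Pauli noise. Its private capacity vanishes by a dimension-free comparison of second moments at every blocklength.

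## 1 Introduction

A channel has zero private capacity when no code delivers messages at a positive rate while keeping them from the environment [1, 2]. Its quantum capacity then vanishes too. Smith and Yard superactivated quantum capacity using a factor with positive private capacity [3]. Private capacity was then shown to be nonadditive [4, 5]. In particular, the rocket channel of Smith and Smolin has classical capacity at most two bits, yet it transmits $\frac12\log d$ qubits together with a $d$-dimensional half-erasure channel [5]. These arguments bound the private capacity of the main factor without making it zero.

Zhu and Wang obtained exact zeros [6]. Their four-level channel and a qubit erasure channel achieve $6\ln2\,(1-p)^2/[49(27+169p)]$ private bits, about $0.00019$ at half erasure. Uthirakalyani, Halder and Elkouss independently reached $0.00339$ private bits at half erasure with a Pauli channel [7]. They also obtained half that rate in qubits by adding a six-dimensional erasure channel. Hirche extended the private activation of this Pauli channel to all $1/2\le p<1$, at rate $\ln2\,(1-p)^2/[216p(1+\sqrt3)]$ [8], and El Ayachi and Rezki showed that separable inputs suffice [9]. In these examples the environment can simulate the transpose of the receiver's output. Since tensor powers multiply any positive rate, the relevant question is how much can be activated with a *given* helper.

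Here we strengthen the conclusion of [6] from private to quantum communication and find the best possible rate in two regimes. First, a small amount of Pauli noise makes the private capacity of the rocket channel exactly zero, while its joint quantum rate remains $(1-p)\log d-O(\log\log d)$ (Theorem 1(i)). The leading term is optimal for fixed $p$ and large $d$. Second, for the qubit helper of [6] and each $1/2\le p<1$, there is a partner whose joint quantum rate is more than 28 times the private rate in [6] (Theorem 1(ii)). Finally, a converse for all partners of zero private capacity shows that the quadratic dependence on $1-p$ cannot be improved at fixed $d$ (Proposition 4).

The price is size. Our channels are much larger than the four-level example, and the second one depends on $p$ and is obtained by random coding.

## 2 The channels and main result

Spaces are finite dimensional and $\log$ has base two. We write $\pi$ for a maximally mixed state, $\Phi$ for the standard maximally entangled state, and $\Gamma$ for transposition of Bob's systems. For a channel $\mathcal N:A\to B$ with full environment $E$,

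$$
P(\mathcal N)=\sup_n\frac1n\sup\,[I(U:B^n)-I(U:E^n)],\tag{2.1}
$$

where $U$ labels a finite ensemble of states on $A^n$ [1, 2]. The quantum capacity satisfies $Q\le P$. It is at least $\frac1nI(A_0\rangle B^n)=-\frac1nS(A_0|B^n)$ for every state of a reference $A_0$ and $n$ inputs [2].

The helper is the erasure channel on $R=\mathbb C^d$,

$$
\mathcal E_{d,p}(\rho)=q\rho\oplus p\operatorname{Tr}(\rho)|e\rangle\langle e|,\qquad q=1-p .
$$

For $p\ge1/2$ it is antidegradable, so $P(\mathcal E_{d,p})=0$.

The main input is $A=A_1A_2=\mathbb C^d\otimes\mathbb C^d$. Let $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=\omega^j|j\rangle$, with $j\in\mathbb Z_d$ and $\omega=e^{2\pi i/d}$. Draw $V_1,V_2$ independently from a finite weighted unitary 2-design, which exists by Carathéodory's theorem. Let $w_\theta$ be the probability of $\theta=(V_1,V_2)$. The rocket channel [5] is

$$
\mathcal R(\rho)=\sum_\theta w_\theta|\theta\rangle\langle\theta|\otimes\sum_{z\in\mathbb Z_d}K_{\theta z}\rho K_{\theta z}^\dagger,
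\qquad K_{\theta z}=Z^zV_1\otimes\langle z|V_2 .
$$

It measures $A_2$ in a random basis and uses the outcome to apply a phase to the rotated $A_1$.

For $d\ge2^{14}$ put

$$
\eta=1/\log d\le1/14,\qquad g=\lceil66/\eta^2\rceil\le67\log^2d\le d .
$$

Let $\nu_0,\nu_1,\nu_2$ be uniform on $\{0,\dots,g-1\}\times\{0\}$, on $\{0,\dots,g-1\}\times\mathbb Z_d$, and on $\mathbb Z_d^2$, respectively. Let $\mathcal R_i$ be $\mathcal R$ followed by an error $X^jZ^k$ with $(j,k)\sim\nu_i$. Define

$$
\boxed{\mathcal N_d=(1-2\eta)\mathcal R_0+\eta\mathcal R_1+\eta\mathcal R_2 .}\tag{2.2}
$$

Bob learns $\theta$, but neither the branch nor the error.

> **Theorem 1 (Quantum communication from zero private capacities).** Let $1/2\le p<1$.
>
> (i) For $d\ge2^{14}$, the channel (2.2) has $P(\mathcal N_d)=0$ and
> $$Q(\mathcal N_d\otimes\mathcal E_{d,p})\ge(1-p)\log d-2\log\log d-10 .\tag{2.3}$$
>
> (ii) For $d\ge2$ with $(1-p)d\le2$, there is a finite-dimensional channel $\mathcal M$, depending on $d$ and $p$, with $P(\mathcal M)=0$ and
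> $$Q(\mathcal M\otimes\mathcal E_{d,p})\ge\frac{\ln2}{32}(d-1)(1-p)^2 .\tag{2.4}$$

Both bounds also hold for the joint private capacity. At half erasure, (2.3) is positive for $d\ge2^{42}$. It approaches $1/2$ qubit per helper qubit, or $1/6$ qubit per qubit of total input. For the qubit half-erasure helper, (2.4) exceeds $0.0054$ qubits per product use.

## 3 Proof of Theorem 1

We show that Eve can estimate each of Bob's observables with no larger second moment. Zhu and Wang introduced this strategy as a signed lift [10]; see also [8]. Their comparison holds with an arbitrary quantum reference, and therefore excludes activation by an erasure channel with $p\ge1/2$. We need a comparison that holds at every blocklength but can fail with a reference. Lemma 2 supplies it. Sections 3.1–3.3 prove (i), and Section 3.4 proves (ii).

### 3.1 A comparison at every blocklength

A *kernel* is a sesquilinear map $k(a,b)$ with operator values. We write $k\succeq0$ if every block matrix $[k(a_i,a_j)]_{ij}$ is positive. Tensor products of positive kernels are positive, so inequalities between positive kernels tensorize.

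We often specify a kernel by its diagonal, using $|a|^2=a^\dagger a$. Three standard facts will be used.

- The inequality $|a+b|^2\preceq2|a|^2+2|b|^2$ holds for kernels.
- For every channel $\mathcal C$, the kernel $\mathcal C^\dagger(|Y|^2)-|\mathcal C^\dagger(Y)|^2$ is positive.
- A scalar kernel is positive if its diagonal is nonnegative.

Every operator on $A_1A_2$ has a unique decomposition

$$
a=a_0I+a_1\otimes I+a_2,\qquad \operatorname{Tr}a_1=0,\quad \operatorname{Tr}_{A_2}a_2=0 .
$$

Define the positive kernels

$$
m(a,b)=a^\dagger b,\qquad r(a,b)=a_1^\dagger b_1\otimes I+a_2^\dagger b_2,\qquad
t(a,b)=(\operatorname{Tr}a_1^\dagger b_1+\operatorname{Tr}a_2^\dagger b_2)I .
$$

The first trace in $t$ is over $A_1$ only. We omit identity factors below.

**Lemma 2 (Moment comparison).** For all $x>0$, $n\ge1$, and operators $O$ on $A^n$,

$$
(m+xr)^{\otimes n}(O,O)\preceq\Bigl(m+\frac4x\,r+(4x+16)\,t\Bigr)^{\otimes n}(O,O).\tag{3.1}
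$$

This is an inequality between two operators for each $O$. No inequality between kernels is asserted.

*Proof.* Call a kernel *classical* if it has the form $\sum_z\overline{\ell_z(a)}\ell_z(b)M_z$, with linear functionals $\ell_z$ and operators $M_z\succeq0$. The kernel $t$ is classical. We first find a classical kernel $v$ with

$$
m\preceq v\preceq m+2r+4t .\tag{3.2}
$$

On any space, Appendix A gives a POVM $\{M_\varphi\}$ and linear estimates $\hat a(\varphi)$ of traceless operators such that

$$
\sum_\varphi\hat a(\varphi)M_\varphi=a,\qquad
\sum_\varphi|\hat a(\varphi)|^2M_\varphi\preceq|a|^2+2\operatorname{Tr}(|a|^2)I\quad\text{as kernels}.\tag{3.3}
$$

Choose $c\in\{1,2\}$ uniformly. Apply this POVM to $A_1$ if $c=1$, and to $A_1A_2$ if $c=2$. The number $a_0+2\hat a_c(\varphi)$ is an unbiased estimate of $a$. Its second-moment kernel $v$ is classical, and $v\succeq m$ by the second fact above. Expanding the square and using (3.3) gives

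$$
v\preceq m-|a_1+a_2|^2+2(r+2t),
$$

which proves (3.2).

Fix $O$ and a vector $\psi\in A^n$, and set

$$
\Psi(x,y)=\langle\psi|(m+xr+yt)^{\otimes n}(O,O)|\psi\rangle .
$$

This polynomial has nonnegative coefficients. We claim that

$$
\Psi(x,y)\le\Psi(2,\,x+y+4)\qquad(x,y\ge0).\tag{3.4}
$$

Replace $m$ by the larger kernel $v$, and expand according to the set $S$ of positions carrying $r$. All other positions carry the classical kernel $v+yt$. The term for $S$ therefore has the form

$$
x^{|S|}\sum_z r^{\otimes S}(O_z,O_z)\otimes M_z ,
$$

where $M_z\succeq0$ acts outside $S$, and $O_z$ is obtained by applying linear functionals to $O$ outside $S$.

For $c\in\{1,2\}^S$, let $O_{z,c}$ be the corresponding component of $O_z$. It acts on $A_1$ at positions with $c_i=1$, and on $A_1A_2$ at the other positions of $S$. A positive operator is bounded by its trace, so

$$
r^{\otimes S}(O_z,O_z)=\sum_c|O_{z,c}|^2\preceq\sum_c\operatorname{Tr}(|O_{z,c}|^2)I=t^{\otimes S}(O_z,O_z).
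$$

Summing over $z$ and $S$ gives $\Psi(x,y)\le\langle\psi|(v+(x+y)t)^{\otimes n}(O,O)|\psi\rangle$. The upper bound in (3.2) now proves (3.4).

Inequality (3.4) only brings the coefficient of $r$ down to $2$. To reduce it further, take $y=x+4$ and apply Cauchy–Schwarz to the coefficients of $\Psi$:

$$
\Psi(x,y)^2\le\Psi(2,2y)^2\le\Psi(x,y)\,\Psi(4/x,4y).
$$

Hence $\Psi(x,0)\le\Psi(x,y)\le\Psi(4/x,4x+16)$. Since $\psi$ was arbitrary, (3.1) follows. ∎

### 3.2 Why the main channel has zero private capacity

**Bob's signal is small.** The channel $\mathcal R_2$ has the constant output $\tau=\sum_\theta w_\theta|\theta\rangle\langle\theta|\otimes\pi$. Expand the diagonal blocks of an output operator $Y$ as $Y_\theta=\sum_{k,l}y_{kl}(\theta)X^kZ^l$. Then

$$
b:=\mathcal R_0^\dagger(Y)=\mathbb E_\theta\sum_{k,l}y_{kl}(\theta)\,\phi_l\;V_1^\dagger X^kZ^lV_1\otimes V_2^\dagger Z^{-k}V_2,
\qquad \phi_l=\frac1g\sum_{j=0}^{g-1}\omega^{jl}.
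$$

The term $(k,l)=(0,0)$ is $b_0$. The other terms with $k=0$ form $b_1$, and those with $k\ne0$ form $b_2$. The extra noise in the other branches removes components:

$$
\mathcal R_1^\dagger(Y)=b_0+b_1,\qquad \mathcal R_2^\dagger(Y)=b_0 .\tag{3.5}
$$

Parseval's identity gives $\sum_l|\phi_l|^2=d/g$. For a traceless unitary $W$, regard $V^\dagger WV$ as a Hilbert–Schmidt vector. By the 2-design property, its mean outer product is $d/(d^2-1)$ times the projection onto traceless operators. Cauchy–Schwarz and the independence of $V_1,V_2$ therefore give

$$
\begin{aligned}
\operatorname{Tr}|b_1|^2&\le\Bigl(\frac dg-1\Bigr)\frac d{d^2-1}\;\mathbb E\sum_{l\ne0}|y_{0l}|^2,\\
\operatorname{Tr}|b_2|^2&\le(d-1)\frac dg\Bigl(\frac d{d^2-1}\Bigr)^2\,\mathbb E\sum_{k\ne0,\;l}|y_{kl}|^2 .
\end{aligned}
$$

Both prefactors are at most $1/g$. Moreover, $\mathbb E\sum_{k,l}|y_{kl}|^2\le\operatorname{Tr}\tau|Y|^2$ and $\mathbb E|y_{00}|^2\ge|b_0|^2$. We obtain the scalar kernel inequality

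$$
g\,t(b,b)\preceq\operatorname{Tr}\tau|Y|^2-|b_0|^2 .\tag{3.6}
$$

**Bob's variance is large.** Put $a=\mathcal N_d^\dagger(Y)$, and let $\lambda_0,\lambda_1,\lambda_2$ be the weights in (2.2). The variance of a mixture is

$$
\mathcal N_d^\dagger(|Y|^2)-|a|^2=\sum_i\lambda_i\bigl[\mathcal R_i^\dagger(|Y|^2)-|\mathcal R_i^\dagger Y|^2\bigr]
+\sum_{i<j}\lambda_i\lambda_j|\mathcal R_i^\dagger Y-\mathcal R_j^\dagger Y|^2 .
$$

Every summand is a positive kernel in $Y$. By (3.6), the term $i=2$ of the first sum is at least $\eta g\,t(b,b)$. By (3.5), the pairs $(0,1)$ and $(0,2)$ contribute

$$
\eta(1-2\eta)\bigl(|b_2|^2+|b_1+b_2|^2\bigr)\succeq\frac{\eta(1-2\eta)}3\,r(b,b)\succeq\frac\eta4\,r(b,b).
$$

Since $a_1=(1-\eta)b_1$ and $a_2=(1-2\eta)b_2$, replacing $b$ by $a$ decreases both $r$ and $t$. Thus, as kernels in $Y$,

$$
\mathcal N_d^\dagger(|Y|^2)\succeq\Bigl(m+\frac\eta4r+\eta g\,t\Bigr)(a,a).\tag{3.7}
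$$

**Eve's estimate.** In the constant branch $\mathcal R_2$, Eve receives the whole input. By measuring the branch label she can simulate $\mathcal F=\mathcal E_{d^2,1-\eta}$, which delivers the input with probability $\eta$. On the output of $\mathcal F$ define

$$
\mathcal L(a)=\bigl(a_0I+(a_1+a_2)/\eta\bigr)\oplus a_0|e\rangle\langle e| .
$$

With $x=16/\eta$, we have the kernel inequality

$$
\mathcal F^\dagger(|\mathcal L(a)|^2)=|a|^2+(\eta^{-1}-1)|a_1+a_2|^2\preceq(m+xr)(a,a).\tag{3.8}
$$

This choice gives $4/x=\eta/4$ and $4x+16\le66/\eta\le\eta g$.

For any operator $Y$ on $B^n$, put $O=(\mathcal N_d^\dagger)^{\otimes n}(Y)$ and $Y'=\mathcal L^{\otimes n}(O)$. Apply the tensor power of (3.8), then Lemma 2, then the tensor power of (3.7). The result is

$$
(\mathcal F^\dagger)^{\otimes n}(|Y'|^2)\preceq(\mathcal N_d^\dagger)^{\otimes n}(|Y|^2).\tag{3.9}
$$

The map $Y\mapsto Y'$ is linear, unital, and preserves adjoints. Hence (3.9) also compares $I-Y'$ with $I-Y$, and $Y'^\dagger$ with $Y^\dagger$.

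For states with $\operatorname{supp}\alpha\subseteq\operatorname{supp}\beta$, Kosaki's formula [11] (see Appendix A) reads

$$
\begin{aligned}
D(\alpha\|\beta)\ln2&=\int_0^\infty\Bigl(\frac1{1+\xi}-J_\xi(\alpha,\beta)\Bigr)\frac{d\xi}\xi,\\
J_\xi(\alpha,\beta)&=\min_Y\bigl\{\operatorname{Tr}\alpha|I-Y|^2+\xi^{-1}\operatorname{Tr}\beta|Y^\dagger|^2\bigr\}.
\end{aligned}\tag{3.10}
$$

By (3.9), $J_\xi$ is no larger at the output of $\mathcal F^{\otimes n}$ than at the output of $\mathcal N_d^{\otimes n}$. Relative entropy is therefore no smaller. Apply this to each member of an ensemble and the ensemble average. Since Eve can simulate $\mathcal F^{\otimes n}$, we get $I(U:E^n)\ge I(U:B^n)$ for every ensemble and every $n$. Thus $P(\mathcal N_d)=0$.

### 3.3 From the helper to a quantum rate

We use the encoding of [5], namely $\Phi_{A_0A_1}\otimes\Phi_{RA_2}$, with $R$ sent through the helper. The added Pauli error has distribution $\nu=(1-2\eta)\nu_0+\eta\nu_1+\eta\nu_2$. Its entropy satisfies

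$$
H(\nu)\le H(1-2\eta,\eta,\eta)+\log g+3\eta\log d\le0.74+\log(67\log^2d)+3\le2\log\log d+10 .
$$

If $R$ arrives, Bob measures it in the basis $\{V_2^{\mathsf T}|z\rangle\}$, learns $z$, and undoes $Z^z$. Given $\theta$, he shares with $A_0$ a maximally entangled state affected by a Pauli error of distribution $\nu$. Its coherent information is $\log d-H(\nu)$.

If $R$ is erased, the phase error is uniform and independent of the shift $j$. The coherent information is then $-H(j)\ge-H(\nu)$.

Bob holds $\theta$ and the erasure flag, so these values average to at least $q\log d-H(\nu)$. This proves (i).

### 3.4 A hidden key that survives a small helper

The loss in (2.3) is too large for a qubit helper. For (ii) we spread a key over $n$ helper uses, so that all overheads are $o(n)$. The key is encoded by the weak-signal method of [6]. Set

$$
s=\frac{\ln2}4(d-1)q<\frac12 .
$$

For $0\le u\le1/2$, let $w_u$ be the Werner state on $\mathbb C^d\otimes\mathbb C^d$ with weight $u$ on the antisymmetric subspace. It is separable [12], has maximally mixed marginals, and satisfies

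$$
w_u^\Gamma=f_u\Phi+(1-f_u)\frac{I-\Phi}{d^2-1},\qquad f_u=\frac{1-2u}d .
$$

Use the letters $w_0,w_s$ with probabilities $3/4,1/4$. Send the first half through $\mathcal E_{d,p}$ and give Bob the second. He sees an antisymmetric outcome with probability $qs/4$, and it identifies the rarer letter. His Holevo information is therefore at least $(qs/4)\log4=qs/2$.

After transposition the letters are close, since $\operatorname{Tr}[(w_s^\Gamma)^2(w_0^\Gamma)^{-1}]=1+4s^2/(d-1)$. The average of this trace over the two letters is $2^{c_s}$, where

$$
c_s=\log\Bigl(1+\frac{s^2}{d-1}\Bigr)<\frac{qs}4 .
$$

We can thus choose $\gamma_1<qs/2$ and $\gamma>qs/8$ with $2\gamma<\gamma_1-c_s$. Put $L=\lceil2^{n\gamma_1}\rceil$, $K=\lceil2^{n\gamma}\rceil$, and $\zeta=e^{2\pi i/K}$.

**Lemma 3 (Hidden key).** For large $n$ there are products $h_1,\dots,h_L$ of $n$ letters on $R^nB_2$, labels $b_j\in\mathbb Z_K$, and an operator $G\succ0$ with these properties.

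1. The index $j$ can be decoded from $(\mathcal E_{d,p}^{\otimes n}\otimes\mathrm{id})(h_j)$ with average error $o(1)$.
2. We have $G^\Gamma\succeq0$, $\operatorname{Tr}_{B_2}G\propto I$, and $K\operatorname{Tr}G=o(1)$.
3. Put $W_k=L^{-1}\sum_j\zeta^{kb_j}h_j$. For each nonzero $k\in\mathbb Z_K$, the operator $W_k^\Gamma$ commutes with $G$, and $|W_k^\Gamma|\preceq G$.

*Proof.* Draw all letters independently. The rate $\gamma_1$ is below the Holevo information, so the expected decoding error tends to zero [13]. Let $\sigma=(w_0^\Gamma)^{\otimes n}$. Markov's inequality gives a codebook with property 1 and

$$
\sum_j\operatorname{Tr}[(h_j^\Gamma)^2\sigma^{-1}]\le T^2,\qquad T^2:=2L\,2^{nc_s}.
$$

Now draw the $b_j$ independently and uniformly. For real $a_j$ and $k\ne0$, Hoeffding's inequality applied to real and imaginary parts gives

$$
\Pr\Bigl[\Bigl|\sum_j\zeta^{kb_j}a_j\Bigr|>4\sqrt n\,\|a\|_2\Bigr]\le4e^{-4n}.
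$$

The operators $\sigma$ and $h_j^\Gamma$ are scalar on each of the $2^n$ subspaces defined by products of $\Phi$ and $I-\Phi$. Take a union bound over these subspaces and the fewer than $2^n$ values of $k$. It yields labels for which

$$
|W_k^\Gamma|\preceq\frac{4\sqrt n}L\Bigl(\sum_j(h_j^\Gamma)^2\Bigr)^{1/2}
\preceq G:=\frac{2\sqrt n}L\Bigl(T\sigma+\frac1T\sum_j(h_j^\Gamma)^2\sigma^{-1}\Bigr).
$$

The second step is the arithmetic–geometric mean inequality for commuting operators.

After normalization, $(w_s^\Gamma)^2(w_0^\Gamma)^{-1}$ has weight at most $f_s^2/f_0\le1/d$ on $\Phi$. It is therefore a positive multiple of some $w_u^\Gamma$ with $0\le u\le1/2$. This proves the first two parts of property 2. Finally, $K\operatorname{Tr}G\le4\sqrt n\,KT/L\to0$ because $2\gamma<\gamma_1-c_s$. ∎

We use the key to conceal a measurement outcome that unlocks entanglement. Let $l=\lceil K/n\rceil$ and $\varepsilon=l/(l+K)$, so that $1/(n+1)\le\varepsilon=o(1)$. Take $A_0=\mathbb C^K$ and $B_1=\operatorname{Sym}^l(\mathbb C^K)$, with its occupation-number basis. Let $\rho$ be the normalized projector onto $\operatorname{Sym}^{l+1}(\mathbb C^K)\subset A_0B_1$.

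Here $Z$ denotes the clock operator on $\mathbb C^K$. Let $\Pi_c$ project onto the eigenvalue $\zeta^c$ of $Z^{\otimes(l+1)}$; it commutes with $\rho$. Define

$$
\Omega=\frac1L\sum_{c,j}\rho\Pi_c\otimes h_j\otimes|c+b_j\rangle\langle c+b_j|_{B_3}.\tag{3.11}
$$

Its marginal on $A_0R^n$ is maximally mixed. It is therefore the Choi state of a channel with output $B_1B_2B_3$. Appendix B uses Lemma 3 to construct a channel $\mathcal M$ with $P(\mathcal M)=0$ whose Choi state is within $o(1)$ of $\Omega$ in trace distance.

Alice prepares this Choi state with one use of $\mathcal M$ and sends $R^n$ through $n$ helpers. Bob decodes $j$ and subtracts $b_j$ from $B_3$. Up to trace distance $o(1)$, they share $\sum_c\rho\Pi_c\otimes|c\rangle\langle c|$. The coherent information of this state is

$$
I(A_0\rangle B_1c)=S(c|B_1)+S(B_1)-S(\rho)=S(c|B_1)-\log\frac{l+K}{l+1}.
$$

Each $\rho\Pi_c$ is invariant under collective diagonal unitaries, so its $B_1$ marginal is diagonal in the occupation basis. Given occupations $(o_x)$, the basis value $x$ of $A_0$ has probability $(o_x+1)/(l+K)\ge(1-\varepsilon)/K$. The value $c$ is a fixed translate of $x$. Concavity of entropy gives

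$$
I(A_0\rangle B_1c)\ge(1-\varepsilon)\log K-\log(1/\varepsilon)=n\gamma-o(n).
$$

A change of trace distance $\delta'$ changes this quantity by at most $2\delta'\log K+2$ [14], which is $o(n)$ here.

Finally, $n$ uses of $\mathcal M\otimes\mathcal E_{d,p}$ can simulate $\mathcal M\otimes\mathcal E_{d,p}^{\otimes n}$. Fixing a sufficiently large $n$ gives $Q(\mathcal M\otimes\mathcal E_{d,p})\ge qs/8$, which is (2.4). This completes the proof of Theorem 1. ∎

## 4 Why the rates cannot be much larger

The next bound assumes nothing about the main channel except that its private capacity vanishes.

**Proposition 4 (A converse for every partner).** If $P(\mathcal N)=0$, $d\ge2$, and $1/2\le p<1$, then

$$
P(\mathcal N\otimes\mathcal E_{d,p})\le q\log\min\{d,\;1+10qd\}.\tag{4.1}
$$

The bound $q\log d$ also follows from Winter and Yang's work on potential capacities [15]. The second bound is the one needed for small $q$. Its proof measures the helper, as El Ayachi and Rezki did for one use of a transpose-antidegradable channel [9].

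*Proof.* Fix an ensemble on $A^nR^n$. Condition on the set $S$ of helpers that reach Bob. Since $I(U:B^n)\le I(U:E^n)$, his advantage over Eve is at most

$$
I(U:R_S|B^n)=S(R_S|B^n)-S(R_S|B^nU)\le|S|\log d .
$$

Here $S(R_S|B^nU)\ge0$ because $Q(\mathcal N)=0$. Averaging over $S$ gives the bound $q\log d$. This proves (4.1) for $q>1/5$.

Let $q\le1/5$. Appendix C gives a measurement $\mu$ on $R$ such that

$$
qI(U:R|C)-pI(U:\mu(R)|C)\le q\log(1+8qd/p)\tag{4.2}
$$

for all classical $U$ and quantum $C$. Eve can apply $\mu$ to each helper she receives. Let $O^n$ be her classical record, including erasure flags. For each value of $O^n$, the conditional ensemble on $A^n$ gives Bob no advantage. Eve's total information is therefore at least

$$
I(U:E^nO^n)\ge I(U:B^nO^n).
$$

Starting from Bob's actual outputs, replace the helper channels one at a time by the channels $R_i\to O_i$. Each step lowers the mutual information with $U$ by the left side of (4.2), where $C$ consists of $B^n$ and the current outputs at the other positions. Bob's advantage is thus at most $nq\log(1+8qd/p)$. Since $8/p\le10$, this proves (4.1). ∎

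For fixed $1/2\le p<1$ and $d\to\infty$, the supremum of the joint capacity over partners of zero private capacity is consequently $q\log d-O(\log\log d)$. For $qd\le2$, it lies between $\frac{\ln2}{32}(d-1)q^2$ and $15dq^2$. Both statements hold for quantum and for private capacity.

## 5 Discussion

The three kinds of noise in (2.2) have separate roles. The short random shift makes Bob's signal small in Hilbert–Schmidt norm. The two rare branches give him some variance in each component of that signal, and the constant branch also hands Eve the input. Lemma 2 turns these one-use facts into a comparison at all blocklengths, with constants independent of $d$. For this reason an exact zero costs only $O(\log\log d)$ qubits.

For $d\ge2^{42}$, this zero has a different origin from those in [6, 7, 10]. The channel $\mathcal N_d$ is not PPT: if Bob announces $\theta$, Alice can measure $R$ herself and leave a state with positive coherent information. Hence it has no transpose simulator. Its complement is not completely less noisy than it either, because that order tensorizes [16] and would exclude (2.3) at half erasure.

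It remains open whether the $\log\log d$ loss is necessary, and what the best constant is for a qubit helper. Our bounds also leave a gap when $q$ is much larger than $1/d$ but at most of order $\log\log d/\log d$. Finally, it would be useful to find a small channel, independent of $p$, that gives quantum communication with every qubit erasure helper for $1/2\le p<1$.

## Appendix A. Two standard formulas

**The estimator (3.3).** This is the classical-shadow estimator of [17], with its variance bound written for kernels. In dimension $D$, take a finite weighted projective 3-design $\{p_\varphi,\varphi\}$. Set $M_\varphi=Dp_\varphi|\varphi\rangle\langle\varphi|$ and $\hat a(\varphi)=(D+1)\langle\varphi|a|\varphi\rangle$. For traceless $a,b$, the second and third Haar moments give

$$
\sum_\varphi\hat a(\varphi)M_\varphi=a,\qquad
\sum_\varphi\overline{\hat a(\varphi)}\hat b(\varphi)M_\varphi=\frac{D+1}{D+2}\bigl[\operatorname{Tr}(a^\dagger b)I+a^\dagger b+ba^\dagger\bigr].
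$$

The bracket is thus a positive kernel, and the prefactor is less than one. It remains to show that $ba^\dagger\preceq\operatorname{Tr}(a^\dagger b)I$ as kernels. For operators $a_j$ and vectors $\psi_j$, put $T_{\alpha\beta\gamma}=\sum_j(a_j)_{\alpha\beta}(\psi_j)_\gamma$. Then

$$
\sum_{i,j}\langle\psi_i|a_ja_i^\dagger|\psi_j\rangle=\sum_{\alpha,\beta,\gamma}T_{\alpha\beta\gamma}\overline{T_{\gamma\beta\alpha}}
\le\|T\|_2^2=\sum_{i,j}\operatorname{Tr}(a_i^\dagger a_j)\langle\psi_i|\psi_j\rangle .
$$

**The variational formula (3.10).** Diagonalize $\alpha=\sum_i\alpha_i|u_i\rangle\langle u_i|$ and $\beta=\sum_j\beta_j|v_j\rangle\langle v_j|$. Minimizing separately over each entry $\langle v_j|Y|u_i\rangle$ gives

$$
J_\xi=\sum_{i,j:\ \alpha_i\beta_j>0}|\langle v_j|u_i\rangle|^2\frac{\alpha_i}{1+\xi\alpha_i/\beta_j}.
$$

Now use $\int_0^\infty\bigl(\frac1{1+\xi}-\frac1{1+c\xi}\bigr)\frac{d\xi}\xi=\ln c$.

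## Appendix B. A transpose simulator for the small helper

We keep the notation of Section 3.4. As in the construction of PPT private states [18], we add a small operator that absorbs the coherences of the partial transpose.

Let $F_i$ swap $A_0$ with the $i$-th factor of $B_1$. On $A_0B_1$, the projector onto $\operatorname{Sym}^{l+1}$ is $(I+\sum_iF_i)/(l+1)$. Since $F_i^\Gamma\succeq0$, normalization gives

$$
\rho^\Gamma\succeq(1-\varepsilon)\,\pi_{A_0}\otimes\pi_{B_1}.\tag{B.1}
$$

This is also the leading term of Chiribella's identity [19].

Write $Z^{\otimes(l+1)}=Z_0Z_1$, where $Z_0$ acts on $A_0$ and $Z_1$ acts on $B_1$. Both are diagonal. Fourier expansion of the last factor of (3.11) gives

$$
\Omega^\Gamma=\sum_{k\in\mathbb Z_K}T_k,\qquad T_k=Z_1^k\rho^\Gamma Z_0^k\otimes W_k^\Gamma\otimes\frac{Z^{-k}}K .
$$

For $k\ne0$, factor $T_k=C_kD_k$ with

$$
C_k=Z_1^k(\rho^\Gamma)^{1/2}\otimes G^{1/2}\otimes\frac{Z^{-k}}{\sqrt K},\qquad
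D_k=(\rho^\Gamma)^{1/2}Z_0^k\otimes G^{-1/2}W_k^\Gamma\otimes\frac I{\sqrt K}.
$$

We have $T_k+T_k^\dagger\succeq-C_kC_k^\dagger-D_k^\dagger D_k$, and $\sum_{k\ne0}T_k$ is Hermitian. Property 3 of Lemma 3 therefore gives $\sum_{k\ne0}T_k\succeq-\Xi$, where

$$
\Xi=\frac12\sum_{k\ne0}\bigl(Z_1^k\rho^\Gamma Z_1^{-k}+Z_0^{-k}\rho^\Gamma Z_0^k\bigr)\otimes G\otimes\pi_{B_3}.
$$

By property 2, $\Xi^\Gamma\succeq0$. Its marginal on $A_0R^n$ is $\delta\pi$, with $\delta=(K-1)\operatorname{Tr}G=o(1)$. Together with (B.1), this shows that

$$
\Omega^\Gamma+\Xi=(1-\varepsilon)\Theta+(\varepsilon+\delta)\Sigma,\qquad
\Theta=\pi_{A_0B_1}\otimes W_0^\Gamma\otimes\pi_{B_3},\tag{B.2}
$$

where $\Sigma\succeq0$ has maximally mixed marginal on $A_0R^n$. Thus $\Sigma$ is the Choi state of a channel.

Define $\mathcal M$ as a mixture of three branches, with weights proportional to $1$, $\delta$, and $\varepsilon+\delta$. The first two have Choi states $\Omega$ and $\Xi^\Gamma/\delta$. The third outputs an orthogonal erasure flag. The Choi state of $\mathcal M$ is within $\varepsilon+2\delta=o(1)$ of $\Omega$.

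The environment of the first branch can simulate the channel with Choi state $\Theta$. Indeed, each $h_j$ is a mixture of products $\alpha\otimes\beta$. Extend each product to $\alpha\otimes\beta\otimes\beta^{\mathsf T}$, and append maximally mixed copies of $B_1$ and $B_3$. This is an extension of $\Omega$ whose marginal on $A_0R^n$ and the new systems is $\Theta$. Every extension can be produced by a channel on the purifying environment.

Eve now measures the branch label and acts as follows.

- In the first branch she simulates $\Theta$ with probability $1-\varepsilon$, and otherwise outputs the flag.
- In the second she outputs the flag.
- In the third she holds the input and applies the channel with Choi state $\Sigma$.

Her flag has total relative weight $\varepsilon+\delta$, and her remaining output is described by (B.2). She has therefore implemented a channel $\mathcal D$ with $\mathcal D\mathcal M^c=\mathsf T\mathcal M$, where $\mathsf T$ is transposition. As in [6], $\mathcal D^{\otimes N}$ produces the full transpose of Bob's output at any blocklength $N$. Transposition preserves Holevo information, so data processing gives $P(\mathcal M)=0$.

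## Appendix C. Comparing erasure with a measurement

We prove (4.2) in nats, with $\mu$ the POVM of Appendix A on $R$. For an ensemble $\{p_u,\rho^u_{RC}\}$, put $\sigma^u=\pi_R\otimes\rho_C^u$. Let $\rho,\sigma$ be the averages. Let $\Lambda_s=(\mathrm{id}+s\,\pi\operatorname{Tr})/(1+s)$ act on $R$, and define

$$
F(s)=(1+s)I(U:\Lambda_s(R)|C)=\sum_up_uD(\rho^u+s\sigma^u\|\rho+s\sigma)-(1+s)I(U:C).
$$

We will show that

$$
F(0)\le2F(\kappa)+\ln(1+2\kappa)\qquad(\kappa>0),\tag{C.1}
$$

$$
\lambda F(2d\lambda)\le I(U:\mu(R)|C)\qquad(0<\lambda\le1/2).\tag{C.2}
$$

For $q\le1/5$, taking $\lambda=2q/p$ and $\kappa=2d\lambda$ then gives (4.2).

**Proof of (C.1).** The function $F$ is continuous, nonnegative and convex. It is smooth for $s>0$, where the supports are constant.

On the support of $\tau=\rho+s\sigma$, consider the inner product

$$
\langle a,b\rangle_\tau=\int_0^\infty\operatorname{Tr}[a(\tau+y)^{-1}b(\tau+y)^{-1}]\,dy
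$$

on Hermitian operators. It is nonnegative on pairs of positive operators, and $\langle\tau,b\rangle_\tau=\operatorname{Tr}b$. Positivity gives $s\langle\sigma,\sigma\rangle_\tau\le1$. Cauchy–Schwarz gives $1\le(1+s)\langle\sigma,\sigma\rangle_\tau$.

Now $\langle\sigma,\sigma\rangle_\tau=-\frac{d^2}{ds^2}S(\rho+s\sigma)$, and the same bounds hold for each $u$. Up to an affine term, $F(s)=S(\rho+s\sigma)-\sum_up_uS(\rho^u+s\sigma^u)$. Hence $F''(s)\le\frac1s-\frac1{1+s}$. Taylor's formula gives

$$
F(0)=F(2\kappa)-2\kappa F'(2\kappa)+\int_0^{2\kappa}sF''(s)\,ds .
$$

By convexity, the first two terms sum to at most $2F(\kappa)-F(2\kappa)\le2F(\kappa)$. The integral is at most $\ln(1+2\kappa)$.

**Proof of (C.2).** Put $\kappa=2d\lambda$. Fix $\alpha=\rho^u$, $\beta=\rho$ and $\xi>0$. Let $Y_0$ attain $J_\xi(\alpha_C,\beta_C)$. For a channel $\mathcal C$ on $R$, substitute $Y=I\otimes Y_0+W$ in (3.10):

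$$
\begin{aligned}
\Delta_\xi(\mathcal C)&:=J_\xi(\alpha_C,\beta_C)-J_\xi(\mathcal C\alpha,\mathcal C\beta)\\
&=\max_W\bigl\{\ell(\mathcal C^\dagger W)-\operatorname{Tr}\alpha\,\mathcal C^\dagger(|W|^2)-\xi^{-1}\operatorname{Tr}\beta\,\mathcal C^\dagger(|W^\dagger|^2)\bigr\}.
\end{aligned}
$$

Here $\ell(H)=2\operatorname{Re}\operatorname{Tr}[\alpha(I-Y_0)^\dagger H-\xi^{-1}\beta HY_0^\dagger]$. By the minimality of $Y_0$, it vanishes on operators acting only on $C$.

Let $\mathsf E(H)=I\otimes\operatorname{Tr}_RH/d$, so that $(1+\kappa)\Lambda_\kappa^\dagger=\mathrm{id}+\kappa\mathsf E$. Given $W$ on $RC$, put $W^\circ=W-\mathsf E(W)$ and

$$
W'=\lambda(d+1)\bigoplus_\varphi\langle\varphi|W^\circ|\varphi\rangle .
$$

Then $\mu^\dagger W'=\lambda W^\circ$, so $\ell(\mu^\dagger W')=\lambda(1+\kappa)\ell(\Lambda_\kappa^\dagger W)$. Because (3.3) is a kernel inequality, it remains valid with operator coefficients on $C$. It gives

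$$
\mu^\dagger(|W'|^2)\preceq\lambda^2\bigl[|W^\circ|^2+2d\,\mathsf E|W^\circ|^2\bigr]
\preceq\lambda^2\bigl[2|W|^2+2d\,\mathsf E|W|^2\bigr]
\preceq\lambda(1+\kappa)\Lambda_\kappa^\dagger(|W|^2).
$$

The middle step uses $|W^\circ|^2\preceq2|W|^2+2|\mathsf EW|^2$ and $\mathsf E|W^\circ|^2=\mathsf E|W|^2-|\mathsf EW|^2$. The same chain holds for the adjoints.

Therefore $\Delta_\xi(\mu)\ge\lambda(1+\kappa)\Delta_\xi(\Lambda_\kappa)$. Integrating against $d\xi/\xi$ and averaging over $u$ proves (C.2).
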